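\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A Coarse Correlated Equilibrium Need Not Exist in the Uncapped Locational Marginal Pricing Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang and Jain showed that the locational marginal pricing (LMP) mechanism can fail to have a pure Nash equilibrium. We study their model, with DC power flow, inelastic demand and uncapped convex bids, in markets where no generator is pivotal. For every $N\ge4$ and $1\le\alpha<N-2$, we construct such a market with $N$ generators that has no $\alpha$-approximate coarse correlated equilibrium with finite expected payoffs, however ties are broken. In particular, neither randomization nor correlation restores existence. The factor is tight up to an additive $2$, since $\alpha$-approximate pure equilibria exist for all $\alpha>N$. Four generators are needed, since with fewer a pure equilibrium exists under a suitable tie-breaking rule. We also show that a network guarantees an efficient pure equilibrium in all such markets, under a suitable tie-breaking rule, if and only if it is radial.
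\end{abstract}

\section{Introduction}

A wholesale electricity market is cleared by a system operator. The operator collects a cost curve from each generator, computes the cheapest dispatch that the grid can carry, and pays each generator the shadow price of power at its node. This is the locational marginal pricing (LMP) mechanism. Generators choose their curves to maximize profit, so predictions about the mechanism usually presuppose that the bidding game has an equilibrium.

Tang and Jain \cite{TJ} gave two markets in which it has no pure Nash equilibrium. In the first, one generator is \emph{pivotal}: demand cannot be met without it. The second is a path of three nodes with no pivotal generator. They also proved that, when no generator is pivotal, an efficient equilibrium exists if the optimal dispatch is free of congestion or if every node has at least two generators.

These examples leave open how serious the failure is. We will see that the second one has an efficient $\epsilon$-equilibrium for every $\epsilon>0$, and an exact one if ties between prices are broken differently. One might therefore hope that, without pivotal generators, a little approximation or randomization always yields an equilibrium. We show that on meshed networks it does not.

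Congestion is also known to destroy pure equilibria in other models \cite{BBS,HR}. The usual remedy is to pass to mixed equilibria, whose existence is proved for compact bid sets \cite{SZ,EJ}. We know of no earlier LMP game without a pivotal generator that lacks a mixed equilibrium. On the positive side, Cherukuri and Cort\'es \cite{CC} obtain efficient equilibria in linear bids when each node has either no generator or at least two. Dahlin and Jain \cite{DJ} carry the two conditions of \cite{TJ} over to two-stage markets. Lin and Bitar \cite{LB} prove existence under a nodal non-pivotality condition, for scalar bids and an operator who moves simultaneously with the generators. Holmberg and Philpott \cite{HP} study supply function equilibria on radial networks with random demand.

Several of our tools have earlier sources. That loop flows create market power was shown by Hogan \cite{Ho}. That steep bids sustain high uniform prices goes back to Wilson \cite{Wi} and to Klemperer and Meyer \cite{KM}, and our existence proofs use bids of this kind. Proving one inequality at every profile for fixed, possibly randomized, deviations and then averaging it is the method of smoothness arguments \cite{Ro,ST}. Here it serves to exclude equilibria.

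Our results assume that no generator is pivotal and, except in Corollary~\ref{cor:cap}, that bids are uncapped. They are as follows.
(i) For $N\ge4$ and $1\le\alpha<N-2$, some market with $N$ generators and linear costs has no $\alpha$-approximate coarse correlated equilibrium with finite expected payoffs. This holds for every tie-breaking rule, and with an additive error of one tenth of the optimal cost (Theorem~\ref{thm:main}).
(ii) Radial networks are exactly those on which every market has an efficient pure equilibrium under some tie-breaking rule (Theorem~\ref{thm:tree}).
(iii) An $\alpha$-approximate pure equilibrium exists for every $\alpha>N$ and every tie-breaking rule (Theorem~\ref{thm:upper}).
(iv) With at most three generators, an exact pure equilibrium exists under some tie-breaking rule (Theorem~\ref{thm:three}).
(v) In the markets of (i), the generators cannot all have sublinear regret. If a bid cap is imposed there, every equilibrium involves payments of the order of the cap with positive probability (Section~\ref{sec:ext}).

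\section{Economic Dispatch and the LMP Mechanism}

We use the model of \cite{TJ}, and write $z^+=\max\{z,0\}$.

\subsection{The Economic Dispatch Problem}

A \emph{network} is a connected graph in which line $i$-$j$ has admittance $Y_{ij}=Y_{ji}>0$. We set $Y_{ij}=0$ if there is no such line. The network is \emph{radial} if it is a tree.

A \emph{market} on the network specifies line capacities $C_{ij}=C_{ji}>0$, demands $D_i\ge0$ with total $D>0$, and generators $n=1,\dots,N$. The generators at node $i$ form the set $\mathcal N_i$. The cost $c_n$ of generator $n$ is convex, nondecreasing and differentiable, with $c_n(0)=0$. A dispatch $x\in\R_+^N$ is feasible if there are phase angles $\theta$ such that
\begin{align}
&\sum_{n\in\mathcal N_i}x_n-D_i=\sum_jY_{ij}(\theta_i-\theta_j),\quad\forall i,\label{eq:bal}\\
&Y_{ij}(\theta_i-\theta_j)\le C_{ij},\quad\forall(i,j).\label{eq:line}
\end{align}
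The feasible dispatches form a polytope $P$ in the simplex $S=\{y\in\R_+^N:\sum_ny_n=D\}$. A dispatch is \emph{efficient} if it minimizes $\sum_nc_n(x_n)$ over $P$.

The following is Assumption~1 of \cite{TJ}. It is in force throughout.

\begin{assumption}[No Pivotal Generator]\label{as:1}
For every $n$ there is $y\in P$ with $y_n=0$.
\end{assumption}

Thus the feasible outputs of generator $n$ form an interval $[0,\bar x_n]$.

\subsection{The LMP Mechanism}

A \emph{bid} is a convex nondecreasing function $b_n:\R_+\to\R_+$ with $b_n(0)=0$. The operator minimizes $\sum_nb_n(x_n)$ subject to (\ref{eq:bal}), (\ref{eq:line}) and $x\ge0$. The nodal prices are Lagrange multipliers of (\ref{eq:bal}). We index prices by generators, so $\pi_n$ is the price at the node of generator $n$. An \emph{outcome} of the profile $b$ is any optimal pair $(x,\pi)$, and the payoff of generator $n$ is
\[
u_n=\pi_nx_n-c_n(x_n).
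\]

Relax (\ref{eq:bal}) and minimize the Lagrangian separately over $x\ge0$ and over the angles satisfying (\ref{eq:line}). This shows that every outcome satisfies
\begin{align}
&b_n(t)\ge b_n(x_n)+\pi_n(t-x_n),\quad\forall n,\ \forall t\ge0,\label{eq:o1}\\
&\pi\cdot(y-x)\ge0,\quad\forall y\in P.\label{eq:o2}
\end{align}
Taking $t=0$ gives $\pi_nx_n\ge0$. Conversely, suppose $x\in P$ satisfies (\ref{eq:o1}) with all $\pi_n$ equal to $M$. Then $x$ with price $M$ at every node is an outcome, because the angles drop out of the Lagrangian.

Suppose $P=\{y\in S:f_l(y)\ge0\ \forall l\}$ with finitely many affine $f_l$. By (\ref{eq:o2}) and linear programming duality,
\begin{equation}\label{eq:dual}
\pi=\lambda\mathbf 1+\sum_l\mu_l\nabla f_l+\zeta,
\end{equation}
where $\lambda\in\R$, $\mu,\zeta\ge0$, $\mu_lf_l(x)=0$ and $\zeta_nx_n=0$. Replacing $\pi$ by $\pi-\zeta$ only lowers the prices of idle generators. It preserves (\ref{eq:o1}), (\ref{eq:o2}) and all payoffs. Our non-existence proofs use nothing else about an outcome, so in them we take $\zeta=0$.

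\section{Game-Theoretic Analysis}

\subsection{Bid Format and Equilibria}

For $0\le p\le q$ and $s\ge0$, the \emph{two-segment bid} $(p,s,q)$ of \cite{TJ} has slope $p$ on $[0,s]$ and slope $q$ beyond $s$. We let the generators choose from any family of bids that contains all two-segment bids. This covers the format of \cite{TJ}, formats with more segments, and the family of all bids. Slopes are not capped.

A \emph{tie-breaking rule} selects an outcome for each profile, and so defines payoffs $u_n(b)$. In \cite{TJ}, the prices are chosen lexicographically minimal, and the dispatch is specified as part of the equilibrium.

\begin{definition}
Fix a tie-breaking rule, $\alpha\ge1$ and $\epsilon\ge0$. An \emph{$(\alpha,\epsilon)$-coarse correlated equilibrium} (CCE) is a probability distribution over profiles under which all expected payoffs are finite and
\begin{equation}\label{eq:cce}
\E\,u_n(b_n',b_{-n})\le\alpha\,\E\,u_n(b)+\epsilon
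\end{equation}
for every generator $n$ and every allowed bid $b_n'$. If the distribution is a point mass, it is a \emph{pure $(\alpha,\epsilon)$-equilibrium}.
\end{definition}

Finiteness is required because (\ref{eq:cce}) says nothing otherwise. When expectations are taken, bids carry the topology of locally uniform convergence, and rules and distributions are Borel. A pure Nash equilibrium (NE) is a pure $(1,0)$-equilibrium, and it is \emph{efficient} if its dispatch is. Mixed and correlated equilibria with finite expected payoffs are $(1,0)$-CCE.

\subsection{Residual Demand}

For $t\in[0,\bar x_n]$, let
\[
R_n(t)=\min\Big\{\sum_{m\ne n}b_m(y_m):y\in P,\ y_n=t\Big\}.
\]
This function is convex and depends only on $b_{-n}$. For $0<t<\bar x_n$, let $r_n(t)$ be minus its right derivative at $t$. Then $r_n$, the inverse residual demand, is nonincreasing. Since $R_n$ depends continuously on the bids, $r_n(t)$ is a Borel function of them.

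Given $x\in P$ and $\pi$ satisfying (\ref{eq:o1}) and (\ref{eq:o2}), define the nonnegative quantities
\begin{align*}
\Delta_m(t)&=b_m(t)-b_m(x_m)-\pi_m(t-x_m),\\
\Phi_n(y)&=\sum_{m\ne n}\Delta_m(y_m)+\pi\cdot(y-x),\quad y\in P,\\
e_n(t)&=\min\{\Phi_n(y):y\in P,\ y_n=t\}.
\end{align*}
Note that $\Phi_n(x)=e_n(x_n)=0$.

\begin{lemma}\label{lem:res}
For $t\in[0,\bar x_n]$,
\begin{equation}\label{eq:id}
R_n(t)=R_n(x_n)-\pi_n(t-x_n)+e_n(t).
\end{equation}
Hence $-\pi_n$ is a subgradient of $R_n$ at $x_n$, and
\begin{equation}\label{eq:vcg}
\pi_nx_n\le R_n(0)-R_n(x_n).
\end{equation}
Moreover, for $0<t<t'\le\bar x_n$,
\begin{equation}\label{eq:chord}
r_n(t)\ge\pi_n+\frac{e_n(t)-e_n(t')}{t'-t}.
\end{equation}
\end{lemma}

\begin{proof}
For $y\in P$, the definitions give
\[
\sum_{m\ne n}[b_m(y_m)-b_m(x_m)]=\Phi_n(y)-\pi_n(y_n-x_n).
\]
Minimizing over $y_n=x_n$ gives $R_n(x_n)=\sum_{m\ne n}b_m(x_m)$. Minimizing over $y_n=t$ then gives (\ref{eq:id}). The subgradient property and (\ref{eq:vcg}) follow from $e_n\ge0$. Finally, the right derivative of $R_n$ at $t$ is at most the slope of its chord over $[t,t']$, which is (\ref{eq:chord}).
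\end{proof}

Inequality (\ref{eq:vcg}) is the known fact that LMP pays no more than VCG \cite{XL}. It bounds what a deviation can earn from above. The next lemma gives a bound from below.

\begin{lemma}\label{lem:block}
Let $c_n(t)=a_nt$, $0<t<\bar x_n$ and $q\ge a_n$. If generator $n$ bids $(a_n,t,q)$, then in every outcome its payoff is at least
\[
t\,\big(\min\{q,r_n(t)\}-a_n\big)^+.
\]
\end{lemma}

\begin{proof}
Let $(x,\pi)$ be the outcome. By (\ref{eq:o1}), $\pi_n\ge a_n$ if $x_n>0$, so the payoff is nonnegative. If $x_n>t$, then $\pi_n=q$ and the bound holds. If $x_n\le t$, the subgradient property gives $\pi_n\ge r_n(t)$. This settles the case $x_n=t$. If $x_n<t$, then $r_n(t)\le\pi_n\le a_n$, and the claimed bound is zero.
\end{proof}

\section{Strategic Behavior in Meshed Networks}

In this section we prove the main theorem. We first show that a market can be specified by its polytope alone.

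\subsection{Realizing Linear Constraints}

The construction below is arranged so that eliminating the auxiliary nodes (Kron reduction, see \cite{DB}) leaves a complete graph with unit admittances.

\begin{lemma}\label{lem:net}
Let $P\subseteq S$ be nonempty and cut out of $S$ by $L$ linear inequalities. Then $P$ is the set of feasible dispatches of a market on a network with $N+L+1$ nodes.
\end{lemma}

\begin{proof}
Write the inequalities as $\sum_{n=1}^Nh^l_ny_n\le B_l$. By adding multiples of $\sum_ny_n=D$ and rescaling, we may assume that all $h_n^l>0$ and $\sum_l\sum_{n=1}^Nh_n^l<1$. Put $h_0^l=1-\sum_{n=1}^Nh_n^l$.

Place the whole demand at node $0$ and generator $n$ at node $n$. Add nodes $o_1,\dots,o_L$. Join $o_l$ to each $n\in\{0,\dots,N\}$ with admittance $h_n^l$. Join distinct $n,m\in\{0,\dots,N\}$ with admittance $1-\sum_lh_n^lh_m^l>0$.

Balance at $o_l$ says that $\theta_{o_l}=\sum_{m=0}^Nh_m^l\theta_m$. The flow from $n$ to $o_l$ is then $\sum_mh_n^lh_m^l(\theta_n-\theta_m)$, so the total flow out of node $n$ is $\sum_{m=0}^N(\theta_n-\theta_m)$. With $\theta_0=0$, a dispatch $y\in S$ therefore gives $\theta_n=(y_n+D)/(N+1)$ for $n\ge1$. The flow from $o_l$ to $0$ is
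\[
\frac{h_0^l}{N+1}\Big(\sum_{n=1}^Nh_n^ly_n+(1-h_0^l)D\Big)>0.
\]
Give this line the capacity $h_0^l(B_l+(1-h_0^l)D)/(N+1)$, which is positive because $P\ne\emptyset$. Its limit is exactly the $l$th inequality. Give all other lines capacity $2D$. They never bind, since a DC flow is acyclic and so carries at most $D$ on any line.
\end{proof}

\subsection{Non-Existence of Coarse Correlated Equilibria}

\begin{example}\label{ex:main}
Let $N\ge4$, $k=N-2$ and $1\le\alpha<k$. Put
\[
\sigma=\frac{k-\alpha}{5k}\in\Big(0,\frac15\Big).
\]
Choose an integer $J\ge2$ so large that $K:=2^J\sigma\ge8\alpha J$, and put
\[
W=\frac{10kJ}{\sigma},\quad D=\frac{20\alpha JK}{\sigma^2},\quad T=(1-4\sigma)D.
\]
Then $K\ge16$, $2K\le\sigma D$, and
\begin{equation}\label{eq:par}
kT-\alpha D=k\sigma D=2\alpha KW.
\end{equation}

Generators $1$ and $2$ are \emph{small} and have marginal cost $1$. The other $k$ generators are \emph{large} and have cost zero. Split the large generators into two nonempty groups $G_1$ and $G_2$. For $i\in\{1,2\}$ write $j=3-i$. The polytope $P$ consists of the $y\in S$ such that, for $i=1,2$,
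\begin{align*}
F_i(y)&:=y_i+y_j/K-1\ge0,\\
H_i(y)&:=y_i-\frac1D\sum_{m\in G_i}y_m\ge0,\\
U_i(y)&:=K-y_i\ge0.
\end{align*}

It is feasible for generator $j$ to produce $K$ and for $G_j$ to produce the rest. Generator $i$ and all of $G_i$ are then idle. So Assumption~\ref{as:1} holds and $\bar x_1=\bar x_2=K$. Also, every $y\in S$ with $y_1,y_2\in[1,K]$ is feasible. Hence the optimal cost is at most $2$, and $\bar x_n\ge D-2>T$ for large $n$. By Lemma~\ref{lem:net}, this is a market on $N+7$ nodes.
\end{example}

The idea is as follows. When small generator $i$ withholds output, it shuts down $G_i$ and forces generator $j$ to produce nearly $K$. This is lucrative unless congestion prices are low and the bids of $G_i$ are nearly flat. But if the bids of both groups are nearly flat, each large generator can take almost the whole market at the going price.

We use finitely many block sizes. Let $t_l=2^l\sigma$, and define
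\begin{align*}
g_i&=\frac1J\sum_{l=0}^{J-1}t_l\,(r_i(t_l)-1)^+,\quad i=1,2,\\
g_n&=T\,r_n(T)^+,\quad n\text{ large}.
\end{align*}
Give the small generators weight $\omega_i=W$ and the large ones weight $\omega_n=1$.

\begin{lemma}\label{lem:key}
In Example~\ref{ex:main}, every outcome of every bid profile satisfies
\begin{equation}\label{eq:key}
\sum_n\omega_n(g_n-\alpha u_n)\ge W/2.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: Current payoffs.}
In (\ref{eq:dual}), with $\zeta=0$, let $\mu_i,\nu_i,\tau_i\ge0$ be the multipliers of $F_i,H_i,U_i$. Then
\begin{align*}
\pi_i&=\lambda+\mu_i+\mu_j/K+\nu_i-\tau_i,\\
\pi_m&=\lambda-\nu_i/D,\quad m\in G_i,
\end{align*}
and for $y\in P$,
\begin{equation}\label{eq:slack}
\pi\cdot(y-x)=\sum_{i=1}^2(\mu_iF_i+\nu_iH_i+\tau_iU_i)(y).
\end{equation}
Let $\gamma=\mu_1+\mu_2+\nu_1+\nu_2$ and $X=x_1+x_2\in[1,2K]$. Complementary slackness gives $\mu_i(x_i+x_j/K)=\mu_i$ and $\nu_ix_i\le\nu_i$. Therefore
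\begin{equation}\label{eq:pay}
u_1+u_2\le2K\lambda^++\gamma-X,\quad\sum_{n\text{ large}}u_n\le D\lambda^+.
\end{equation}

\emph{Step 2: Two withholding dispatches.}
If $x_i>\sigma$, let $y^i$ attain the minimum in $e_i(\sigma)$. Otherwise let $y^i=x$. Put $A_i=\Phi_i(y^i)$ and $A=A_1+A_2$. In both cases $y_i^i\le\sigma$, so the constraints $F_i$ and $H_i$ give
\[
y_j^i\ge K/2,\qquad\sum_{m\in G_i}y_m^i\le\sigma D.
\]
In particular, $F_j(y^i)$ and $H_j(y^i)$ are at least $K/2-1\ge K/4$.

The sets $G_1\cup\{2\}$ and $G_2\cup\{1\}$ partition the generators. Define $z\in\R_+^N$ by $z_m=y_m^i$ for $m\in G_i\cup\{j\}$. Using (\ref{eq:slack}) and dropping nonnegative terms,
\begin{align*}
A_i\ge{}&\sum_{m\in G_i\cup\{j\}}\Delta_m(z_m)\\
&+\tau_j(K-z_j)+\frac K4(\mu_j+\nu_j).
\end{align*}
Adding the two inequalities gives
\begin{equation}\label{eq:A}
A\ge\sum_m\Delta_m(z_m)+\sum_{i=1}^2\tau_i(K-z_i)+\frac K4\gamma.
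\end{equation}
We also have $z_1,z_2\in[1,K]$ and $\sum_mz_m\le2K+2\sigma D\le3\sigma D$.

\emph{Step 3: The small generators.}
Since $r_i$ is nonincreasing and $t_{l+1}-t_l=t_l$,
\[
Jg_i\ge\int_\sigma^K(r_i(t)-1)^+\,dt.
\]
If $x_i>\sigma$, then $\pi_i\ge0$. Restricting the integral to $[\sigma,x_i]$ and using (\ref{eq:id}),
\[
Jg_i\ge R_i(\sigma)-R_i(x_i)-(x_i-\sigma)\ge A_i-x_i.
\]
If $x_i\le\sigma$, then $A_i=0$ and $Jg_i\ge A_i-x_i$ is trivial. Thus $g_1+g_2\ge(A-X)/J$.

By (\ref{eq:A}), $\alpha\gamma\le4\alpha A/K\le A/(2J)$. Also $(\alpha-1/J)X\ge1/2$. With (\ref{eq:pay}), we obtain
\begin{equation}\label{eq:small}
\sum_{i=1}^2(g_i-\alpha u_i)\ge\frac A{2J}+\frac12-2\alpha K\lambda^+.
\end{equation}

\emph{Step 4: The large generators.}
Fix a large generator $n$. Obtain $z'$ from $z$ by raising coordinate $n$ until the total is $D$. Then $z'\in P$ and $z_n'\ge(1-3\sigma)D=T+\sigma D$. Each $F_i(z')$ and $H_i(z')$ is at most $K$. So (\ref{eq:slack}) and (\ref{eq:A}) give
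\begin{align*}
e_n(z_n')\le\Phi_n(z')&\le\sum_m\Delta_m(z_m)\\
&\quad+\sum_{i=1}^2\tau_i(K-z_i)+K\gamma\le4A.
\end{align*}
Moreover $\pi_n\ge\lambda-\gamma/D$ and $\gamma\le A$. By (\ref{eq:chord}),
\[
r_n(T)\ge\pi_n-\frac{4A}{\sigma D}\ge\lambda-\frac{5A}{\sigma D}.
\]
Hence $g_n\ge T\lambda^+-5A/\sigma$. Summing over the large generators and using (\ref{eq:pay}) and (\ref{eq:par}),
\begin{equation}\label{eq:large}
\sum_{n\text{ large}}(g_n-\alpha u_n)\ge2\alpha KW\lambda^+-\frac{5kA}{\sigma}.
\end{equation}

Add $W$ times (\ref{eq:small}) to (\ref{eq:large}). Since $W/(2J)=5k/\sigma$, the terms in $A$ and $\lambda^+$ cancel, leaving (\ref{eq:key}).
\end{proof}

\begin{theorem}\label{thm:main}
Let $N\ge4$ and $1\le\alpha<N-2$. There is a market with $N$ generators, $N+7$ nodes, linear costs and optimal cost at most $2$, satisfying Assumption~\ref{as:1}, with the following property. For every family of convex bids containing all (uncapped) two-segment bids, and every tie-breaking rule, the LMP game has no $(\alpha,1/5)$-CCE. In particular, it has no pure, mixed, correlated or coarse correlated equilibrium with finite expected payoffs.
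\end{theorem}

\begin{proof}
Take Example~\ref{ex:main}, and suppose that an $(\alpha,1/5)$-CCE exists. Let $a_n\in\{0,1\}$ be the marginal cost of generator $n$. For $0<t<\bar x_n$ and $q\ge1$, Lemma~\ref{lem:block} and (\ref{eq:cce}) give
\[
\E\big[t(\min\{q,r_n(t)\}-a_n)^+\big]\le\alpha\E u_n+1/5.
\]
Let $q\to\infty$ by monotone convergence, and average over the block sizes that define $g_n$. This yields $\E g_n\le\alpha\E u_n+1/5$. Taking expectations in (\ref{eq:key}) now gives $W/2\le(2W+k)/5$, that is, $W\le2k$. But $W\ge100k$.
\end{proof}

\section{Efficient NE: A Necessary and Sufficient Condition on the Network}

The network of Example~\ref{ex:main} has many loops. We now show that loops are necessary for non-existence, and that any single loop can obstruct efficiency.

\begin{definition}[Replacement Condition]
Generator $n$ is \emph{replaceable} at $x\in P$ if some $v\in P$ has $v_n=0$ and $v_m\ge x_m$ for all $m\ne n$. The dispatch $x$ satisfies the \emph{replacement condition} if every generator is replaceable at $x$.
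\end{definition}

A generator that is idle, or that shares its node with another, is replaceable. So the condition is implied by the monopoly-free condition of \cite{TJ} and by its variant in \cite{CC}.

\begin{lemma}\label{lem:repl}
Let $x\in P$ satisfy the replacement condition.
\begin{enumerate}
\item[(a)] Under some tie-breaking rule, there is a pure NE with dispatch $x$.
\item[(b)] For every $\epsilon>0$, there is a profile that has $x$ as an optimal dispatch and is a pure $(1,\epsilon)$-equilibrium under every rule that selects $x$ there, however prices are selected.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $M>\max_nc_n'(x_n)$ and $\eta\ge0$. Let $s_n=(x_n-\eta)^+$, and let generator $n$ bid $(0,s_n,M)$. Then $x$ with uniform price $M$ is an outcome, with payoffs $Mx_n-c_n(x_n)$. If $\eta>0$, then (\ref{eq:o1}) forces $\pi_n=M$ whenever $x_n>0$, so every outcome with dispatch $x$ has these payoffs.

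Let $Q=D-\sum_{m\ne n}s_m\le x_n+N\eta$. Since $b_m(y_m)=M(y_m-s_m)^+$, we have $R_n(t)\ge M(Q-t)^+$. Replaceability gives $R_n(0)\le MQ$. By (\ref{eq:vcg}), a deviation that results in output $t$ has revenue at most $M\min\{t,Q\}$. Its payoff is at most
\begin{align*}
&M\min\{t,x_n\}-c_n(t)+MN\eta\\
&\qquad\le Mx_n-c_n(x_n)+MN\eta.
\end{align*}
Take $\eta=0$ for (a), and $\eta=\epsilon/(MN)$ for (b).
\end{proof}

\begin{theorem}\label{thm:tree}
Fix a network, including its admittances.
\begin{enumerate}
\item[(a)] If it is radial, then every market on it that satisfies Assumption~\ref{as:1} has an efficient pure NE under some tie-breaking rule. The conclusion of Lemma~\ref{lem:repl}(b) also holds for every efficient dispatch.
\item[(b)] If it is not radial, then some market on it, with three generators and linear costs, satisfies Assumption~\ref{as:1} and has no efficient pure NE under any tie-breaking rule.
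\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
By Lemma~\ref{lem:repl}, it suffices to show that every generator $n$ is replaceable at every $x\in P$. Choose $v\in P$ with $v_n=0$. Let $f(x)$ and $f(v)$ be the line flows, and regard each generator as a leaf attached to its node. The flow $f(v)-f(x)$ decomposes into paths from generators with $v_m>x_m$ to generators with $v_m<x_m$, each using every line in the direction of $f(v)-f(x)$.

Add to $f(x)$ only the paths that end at $n$. This lowers the output of $n$ to zero and lowers no other output. On each line the new flow lies between $f(x)$ and $f(v)$, so it respects the capacity. On a tree, every flow is induced by phase angles. The new dispatch is therefore feasible.
\end{proof}

\begin{proof}[Proof of (b)]
\emph{Step 1: The market.}
Take a line $i$-$j$ on a cycle and a third node $l$ of that cycle. Let $\psi$ be the angles produced by sending one unit from $i$ to $j$, with $\psi_j=0$. At every other node, $\psi$ is a weighted average of its values at the neighbors. Hence $0\le\psi\le\psi_i$ and $\psi_i>0$. If $\psi_l$ were $0$ or $\psi_i$, that value would propagate along the cycle to both $i$ and $j$. So $\beta:=\psi_l/\psi_i\in(0,1)$.

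Place generators $1,2,3$ at $i,l,j$, and a unit demand at $j$. By symmetry of the admittance matrix, one unit sent from a node $o$ to $j$ produces $\theta_i-\theta_j=\psi_o$. The flow from $i$ to $j$ is thus $Y_{ij}\psi_i(y_1+\beta y_2)$. Let $C=(1+\beta)/2$. Give this line capacity $Y_{ij}\psi_iC$ and all other lines capacity $2$. Then
\[
P=\{y\in S:y_1+\beta y_2\le C\}.
\]
Every $y\in S$ with $y_1\le1/2$ is feasible, so Assumption~\ref{as:1} holds.

Take marginal costs $a_1=0$, $a_2=(1-\beta)(1+\beta/4)$ and $a_3=1$. The total cost is
\[
1-(y_1+\beta y_2)+\beta(1-\beta)y_2/4,
\]
so the only efficient dispatch is $x=(C,0,1-C)$.

Suppose a pure NE has dispatch $x$. By (\ref{eq:dual}) we may take $\pi=\lambda\mathbf1-\mu(1,\beta,0)$ with $\mu\ge0$. Then $\pi_2=\beta\pi_1+(1-\beta)\pi_3\le\pi_3$. Lemma~\ref{lem:block}, with $q$ large, gives
\begin{equation}\label{eq:ne}
t(r_n(t)-a_n)^+\le x_n(\pi_n-a_n),\quad0<t<\bar x_n.
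\end{equation}

\emph{Step 2: $\pi_2>a_2$.}
By (\ref{eq:ne}), $\pi_1\ge0$ and $\pi_3\ge1$, so $\pi_2\ge1-\beta$. Let $0<t<1/2$, and let $y$ attain $R_1(t)$. Some $m\in\{2,3\}$ has $y_m>x_m$. Moving a small amount $h$ from generator $m$ to generator $1$ is feasible, and lowers $b_m$ by at least $\pi_mh\ge\pi_2h$. Thus $r_1(t)\ge\pi_2$.

Letting $t\uparrow1/2$ in (\ref{eq:ne}) gives $\pi_1\ge C\pi_1\ge\pi_2/2\ge(1-\beta)/2$. Hence $\pi_2\ge(1-\beta)(1+\beta/2)>a_2$.

\emph{Step 3: Generator $2$ can enter.}
Let $h\downarrow0$. For $n=1,3$, inequality (\ref{eq:ne}) gives $r_n(x_n-h)\le\pi_n+O(h)$. Then (\ref{eq:chord}) with $t'=x_n$ gives $e_n(x_n-h)=O(h^2)$.

Each $\Delta_m$ is nonincreasing on $[0,x_m]$. Any $y\in P$ with $y_3=x_3-h$ has $y_1\le x_1-\beta h/(1-\beta)$. So the bound on $e_3$ implies
\[
\Delta_1(x_1-h)=O(h^2).
\]
If $\mu=0$, the feasible dispatch $x+h(-1,1,0)$ now shows that $e_2(h)=O(h^2)$.

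If $\mu>0$, let $y$ attain $e_1(x_1-h)$. Both $\pi\cdot(y-x)=\mu(h-\beta y_2)$ and $\Delta_3(y_3)$ are $O(h^2)$. The first bound gives $y_3=x_3-(1-\beta)h/\beta+O(h^2)$, and the second then gives $\Delta_3(x_3-h)=O(h^2)$. The direction $(-\beta,1,\beta-1)$ is feasible at $x$ and orthogonal to $\pi$. So again $e_2(h)=O(h^2)$.

In either case, (\ref{eq:chord}) gives $r_2(h)\ge\pi_2-e_2(2h)/h>a_2$ for small $h$. Since $x_2=0$, this contradicts (\ref{eq:ne}).
\end{proof}

Example~2 of \cite{TJ} is radial and satisfies Assumption~\ref{as:1}. By part (a), it has efficient $(1,\epsilon)$-equilibria under the conventions of \cite{TJ}, and an exact efficient equilibrium under a different selection of prices. The market of Theorem~\ref{thm:main} admits neither repair.

\section{Tightness of the Counterexample}

Theorem~\ref{thm:main} requires $\alpha<N-2$ and $N\ge4$. We show that the first bound cannot be raised by more than $2$, and that the second cannot be lowered.

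\subsection{The Approximation Factor}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:1}, for every $\alpha>N$ there is a profile of two-segment bids that is a pure $(\alpha,0)$-equilibrium under every tie-breaking rule.
\end{theorem}

\begin{proof}
For each $n$, choose a feasible dispatch in which $n$ produces $\bar x_n$. Their average $x\in P$ has $x_n\ge\bar x_n/N$. Let generator $n$ bid $(M,x_n,M+1)$. The operator's objective on $P$ is $MD+\sum_n(y_n-x_n)^+$, so $x$ is the only optimal dispatch. By (\ref{eq:o1}), every outcome has
\[
u_n\ge M\bar x_n/N-c_n(x_n).
\]

We have $R_n(t)=M(D-t)+\rho_n(t)$, where $\rho_n(t)$ is the minimum of $\sum_{m\ne n}(y_m-x_m)^+$ over $y\in P$ with $y_n=t$. As the value of a parametric linear program, $\rho_n$ is piecewise linear on $[0,\bar x_n]$. It has a Lipschitz constant $L_n$ that does not depend on $M$. By (\ref{eq:vcg}), no deviation earns more than $(M+L_n)\bar x_n$.

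If $\bar x_n>0$, this is at most $\alpha u_n$ for all large $M$, since $\alpha>N$. If $\bar x_n=0$, the payoff of generator $n$ is always zero.
\end{proof}

\subsection{The Number of Generators}

\begin{theorem}\label{thm:three}
Under Assumption~\ref{as:1}, every market with $N\le3$ has a pure NE under some tie-breaking rule.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:repl}, we may suppose that no dispatch satisfies the replacement condition. A feasible dispatch with a single active generator would satisfy it, so there is none, and hence $N=3$. Choose units so that $D=1$, and take $v^n\in P$ with $v_n^n=0$.

\emph{Step 1: The shape of $P$.}
For distinct $n,m,l$, write $n\to m$ if $v_l^n>v_l^m$. If $n\not\to m$, then $v^m$ shows that $m$ is replaceable at $v^n$. So each $n$ has an outgoing arrow. No pair has arrows in both directions, so the arrows form a cycle. After relabeling,
\begin{gather*}
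v^1=(0,1-\delta_3,\delta_3),\qquad v^2=(\delta_1,0,1-\delta_1),\\
v^3=(1-\delta_2,\delta_2,0),
\end{gather*}
where any two of the $\delta_n$ sum to less than $1$. Each $\delta_n$ is positive, since no $v^n$ has a single active generator. This description is invariant under cyclic relabeling.

Let $d=(1-\delta_1-\delta_2-\delta_3)/3$ and $x_n=\delta_n+d$. Then $\sum_nx_n=1$. Since $\delta_n>0$ and $\delta_n+3d>0$, both $x_n$ and $x_n+d$ are positive. The affine function
\[
y\mapsto(\delta_2+3d)y_1-\delta_1(y_3-\delta_3)
\]
vanishes at $v^1$ and $v^2$ and is positive at $v^3$. At $x$ it equals $(\delta_2+3d)(\delta_1+d)-\delta_1d$, which is positive for either sign of $d$. By cyclic symmetry, all barycentric coordinates of $x$ with respect to $v^1,v^2,v^3$ are positive. So $x\in P$.

Note that
\begin{equation}\label{eq:v1}
v^1-x=(-x_1,\ x_1+d,\ -d).
\end{equation}
If $d\le0$, this and its cyclic versions show that $x$ satisfies the replacement condition. Hence $d>0$.

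\emph{Step 2: The equilibrium.}
Let generator $n$ bid $(0,x_n,M)$, and select the outcome $x$ with uniform price $M$. By symmetry it suffices to consider generator $1$. We have $R_1(t)\ge M(x_1-t)^+$, and $R_1(0)\le M(x_1+d)$ by (\ref{eq:v1}).

The point
\[
w=v^1+\frac{d}{\delta_2+3d}(v^2-v^1)\in P
\]
has $w_3=x_3$ and $w_1<\delta_1$, so $w_2>x_2$. The segment from $w$ to $x$ shows that $R_1(t)=M(x_1-t)$ on $[w_1,x_1]$.

Suppose a deviation results in output $t$, and apply Lemma~\ref{lem:res}. If $t>x_1$, the price is at most $0$, because $R_1$ is minimized at $x_1$. If $w_1<t\le x_1$, the price is at most $M$, and the payoff is at most $Mt-c_1(t)$. If $t\le w_1$, the revenue is at most $M(d+w_1)$ by (\ref{eq:vcg}), and $d+w_1<x_1$. Once $M\ge c_1'(x_1)$ and $M(\delta_1-w_1)\ge c_1(x_1)$, the payoff in all three cases is at most $Mx_1-c_1(x_1)$.
\end{proof}

\section{Extensions to Repeated Play and Bid Caps}\label{sec:ext}

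Electricity auctions are repeated daily, and no-regret learning is often used in place of an equilibrium assumption. In Example~\ref{ex:main}, the generators cannot all have sublinear regret.

\begin{corollary}
In Example~\ref{ex:main} with uncapped bids, fix a tie-breaking rule and any sequence of $L$ bid profiles. Some generator has a single bid that, used in every round, would have earned more than $\alpha$ times its actual total payoff plus $L/5$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, the empirical distribution of the sequence is not an $(\alpha,1/5)$-CCE.
\end{proof}

Actual markets cap bids, and Theorem~\ref{thm:main} does not apply to them. However, an equilibrium of the capped game must then involve payments that grow with the cap, although no marginal cost exceeds $1$.

\begin{corollary}\label{cor:cap}
In Example~\ref{ex:main}, keep only the bids whose slopes are at most $\bar q$, where $\bar q\ge1$. Let $\kappa=\sigma/(\alpha JW)$. Under any tie-breaking rule, every $(\alpha,1/5)$-CCE of the capped game gives positive probability to a total payment $\pi\cdot x>\kappa\bar q-1$.
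\end{corollary}

\begin{proof}
Define $\bar g_n$ as $g_n$, with $\min\{\bar q,r_n\}$ in place of $r_n$. Lemma~\ref{lem:block} gives $\E\bar g_n\le\alpha\E u_n+1/5$.

Consider an outcome with $\pi\cdot x\le\kappa\bar q-1$. If $\bar g=g$, then (\ref{eq:key}) holds for $\bar g$. Otherwise some $\bar g_n\ge\sigma(\bar q-1)/J$. Since $\sum_n\omega_nu_n\le W\pi\cdot x$, we then have
\[
\sum_n\omega_n(\bar g_n-\alpha u_n)\ge\alpha W-\sigma/J\ge W/2.
\]
If $\pi\cdot x\le\kappa\bar q-1$ held almost surely, taking expectations would give $W/2\le(2W+k)/5$, which is false.
\end{proof}

\section{Conclusion}

With uncapped bids, the absence of pivotal generators does not guarantee that the LMP mechanism has even a coarse correlated equilibrium. The failure begins at four generators and does not depend on how ties are broken. Radial networks are exactly those on which non-pivotality guarantees an efficient equilibrium under suitable tie-breaking. The equilibria we construct concern dispatch, and their prices can be far above marginal cost.

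For $N\ge4$, the infimum of the approximation factors that can always be achieved lies between $N-2$ and $N$. We have not determined its exact value. Our counterexample also uses widely separated scales, and its two small generators are jointly pivotal. It remains open whether existence is restored when no pair of generators is pivotal.

\begin{thebibliography}{16}

\bibitem{TJ}
W.~Tang and R.~Jain, ``A Nash equilibrium need not exist in the locational marginal pricing mechanism,'' arXiv:1310.4282, 2013.

\bibitem{BBS}
S.~Borenstein, J.~Bushnell, and S.~Stoft, ``The competitive effects of transmission capacity in a deregulated electricity industry,'' \emph{RAND Journal of Economics}, vol.~31, no.~2, pp. 294--325, 2000.

\bibitem{HR}
X.~Hu and D.~Ralph, ``Using EPECs to model bilevel games in restructured electricity markets with locational prices,'' \emph{Operations Research}, vol.~55, no.~5, pp. 809--827, 2007.

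\bibitem{SZ}
L.~K. Simon and W.~R. Zame, ``Discontinuous games and endogenous sharing rules,'' \emph{Econometrica}, vol.~58, no.~4, pp. 861--872, 1990.

\bibitem{EJ}
J.~F. Escobar and A.~Jofr\'e, ``Monopolistic competition in electricity networks with resistance losses,'' \emph{Economic Theory}, vol.~44, pp. 101--121, 2010.

\bibitem{CC}
A.~Cherukuri and J.~Cort\'es, ``Iterative bidding in electricity markets: rationality and robustness,'' arXiv:1702.06505, 2017.

\bibitem{DJ}
N.~Dahlin and R.~Jain, ``Two-stage electricity markets with renewable energy integration: Market mechanisms and equilibrium analysis,'' arXiv:1909.00508, 2019.

\bibitem{LB}
W.~Lin and E.~Bitar, ``A structural characterization of market power in electric power networks,'' arXiv:1709.09302, 2017.

\bibitem{HP}
P.~Holmberg and A.~Philpott, ``On supply-function equilibria in radial transmission networks,'' \emph{European Journal of Operational Research}, vol.~271, no.~3, pp. 985--1000, 2018.

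\bibitem{Ho}
W.~W. Hogan, ``A market power model with strategic interaction in electricity networks,'' \emph{The Energy Journal}, vol.~18, no.~4, 1997.

\bibitem{Wi}
R.~Wilson, ``Auctions of shares,'' \emph{Quarterly Journal of Economics}, vol.~93, no.~4, pp. 675--689, 1979.

\bibitem{KM}
P.~Klemperer and M.~Meyer, ``Supply function equilibria in oligopoly under uncertainty,'' \emph{Econometrica}, vol.~57, no.~6, pp. 1243--1277, 1989.

\bibitem{Ro}
T.~Roughgarden, ``Intrinsic robustness of the price of anarchy,'' \emph{Journal of the ACM}, vol.~62, no.~5, 2015.

\bibitem{ST}
V.~Syrgkanis and \'E.~Tardos, ``Composable and efficient mechanisms,'' in \emph{Proc. 45th ACM Symposium on Theory of Computing}, 2013.

\bibitem{XL}
Y.~Xu and S.~H. Low, ``An efficient and incentive compatible mechanism for wholesale electricity markets,'' \emph{IEEE Transactions on Smart Grid}, vol.~8, no.~1, pp. 128--138, 2017.

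\bibitem{DB}
F.~D\"orfler and F.~Bullo, ``Kron reduction of graphs with applications to electrical networks,'' \emph{IEEE Transactions on Circuits and Systems I}, vol.~60, no.~1, pp. 150--163, 2013.

\end{thebibliography}

\end{document}
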